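# Exact linearization of pseudospectra of polynomial eigenvalue problems by subspace restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearizing a matrix polynomial preserves its eigenvalues but usually changes its pseudospectra. We show that a given pseudospectrum can be preserved exactly if the linear problem is restricted to a subspace. Take a matrix polynomial of degree $m$ with arbitrary weights, on the whole space or on a subspace, of dimension $p$ in either case. Assume that no admissible perturbation makes its leading coefficient rank deficient. Its $\epsilon$-pseudospectrum is then a pseudospectrum, possibly at another level, of a matrix restricted to a subspace of dimension at most $2mp$. This bound is sharp. The level can be prescribed if dimension $2(m+1)p$ is allowed, and in general no unrestricted matrix will do. The matrix depends on $\epsilon$, and is obtained from an inertia-preserving flow of Lax type. We also determine all sets that occur as restricted pseudospectra of matrices. They are the unions of two sets $\{g\le 0\}$, where $g$ is a real-valued polynomial of some degree $d$ in each of $z$ and $\bar z$ with a positive coefficient of $|z|^{2d}$. Neither result assumes smoothness of the boundary or simplicity of singular values.

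*Keywords:* pseudospectra; polynomial eigenvalue problem; linearization; subspace methods; rectangular pencils; determinantal representations.

## 1. Introduction

This work concerns eigenvalue problems $F(z)x=0$ with

$$F(z)=\sum_{j=0}^m f_j(z)A_j,\qquad A_j\in\mathbb C^{n\times n}, \tag{1.1}$$

where the $f_j$ are scalar polynomials. When $f_j(z)=z^j$, we call $F$ a matrix polynomial. Its eigenvalues are usually computed from a larger linear problem. Its pseudospectra are treated separately, since a general perturbation of the linear problem does not come from a perturbation of the $A_j$.

For this reason, Meerbergen *et al.* (2017) compute the pseudospectral abscissa from $F$ itself. They handle large $n$ by restricting the domain of $F(z)$ to small subspaces. The resulting sets differ from the pseudospectra of a matrix in two respects, nonlinearity and restriction. We show that restriction alone already produces all of them, under a natural condition at infinity.

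### 1.1 *Formal definition*

Let $\epsilon>0$, and let $w_0,\dots,w_m\in(0,\infty]$ be weights, not all infinite. The admissible perturbations of $A_j$ are those of norm at most $\epsilon/w_j$. For an isometry $S\in\mathbb C^{n\times p}$, put $F_S(z):=F(z)S$. The restricted pseudospectrum of Meerbergen *et al.* (2017, Section 4) is

$$\Lambda_\epsilon(F_S):=\Big\{z\in\mathbb C:\ \sigma_{\min}(F_S(z))\le\epsilon\sum_{j=0}^m |f_j(z)|/w_j\Big\}. \tag{1.2}$$

The choice $S=I$ gives the pseudospectrum $\Lambda_\epsilon(F)$.

Let $d\ge1$ be the largest degree of the $f_j$, and let $c_j$ be the coefficient of $z^d$ in $f_j$. We call the problem *proper* if

$$\sigma_{\min}\Big(\sum_j c_jA_jS\Big)>\epsilon\sum_j|c_j|/w_j. \tag{1.3}$$

This excludes the point at infinity from the pseudospectrum, which is therefore compact. For a matrix polynomial, (1.3) reads $\sigma_{\min}(A_mS)>\epsilon/w_m$. If a problem is proper for $S=I$, it is proper for every $S$.

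For a square matrix $A$, an isometry $T$ and a level $\delta>0$, we write

$$\Lambda_\delta(A,T):=\{z\in\mathbb C:\ \sigma_{\min}((zI-A)T)\le\delta\}.$$

This is (1.2) for $zI-A$ with weights $[1\ \infty]$. The number of columns of $T$ is denoted by $N$ throughout.

### 1.2 *Literature*

Weighted pseudospectra of matrix polynomials were developed by Tisseur & Higham (2001), and extended to analytic matrix-valued functions by Michiels *et al.* (2006). Boulton *et al.* (2008) proved that, for matrix polynomials, their boundaries lie on algebraic curves. We borrow their separation of even and odd powers of $|z|$.

The sets $\Lambda_\delta(A,T)$ are pseudospectra of rectangular matrices in the sense of Wright & Trefethen (2002). They form the reduced problems in the subspace method of Kressner & Vandereycken (2014), which Meerbergen *et al.* (2017) extended to nonlinear problems.

On the question of which shapes occur, Pal & Yakubovich (2017) showed that pseudospectra of nilpotent matrices can be fitted between given nested domains. Their result is an approximation theorem. For numerical ranges, Helton & Spitkovsky (2012) gave an exact description, based on the determinantal representations of Helton & Vinnikov (2007). Theorem 3.3 below plays the corresponding role for restricted pseudospectra. It needs no real-zero condition and applies to matrix-valued polynomials.

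Our construction starts from a bordered matrix of a kind familiar from block Kronecker linearizations (Dopico *et al.*, 2018) and uniform determinantal representations (Boralevi *et al.*, 2017). The idea of deforming a matrix polynomial while keeping its determinant fixed comes from the theory of Lax equations (Lax, 1968; Griffiths, 1985).

### 1.3 *Motivation and outline*

Does the nonlinear subspace method meet any set that the linear one cannot meet? If not, how large a subspace is needed to replace the nonlinearity? We prove the following for proper problems.

**(i)** For a matrix polynomial, $\Lambda_\epsilon(F_S)=\Lambda_\delta(A,T)$ with $N\le 2mp$ for some $\delta$, and with $N\le2(m+1)p$ for any prescribed $\delta$ (Theorem 4.1).

**(ii)** The bound $2mp$ is attained for all $m$ and $p$ (Theorem 4.2). In general $T$ cannot be square, whatever its size (Section 6.1).

**(iii)** With arbitrary polynomials $f_j$, the sets $\Lambda_\epsilon(F_S)$ are precisely the sets $\Lambda_\epsilon(A,T)$, and they are characterized by two scalar polynomial inequalities. Each also arises from a two-dimensional restriction of some matrix polynomial (Theorem 5.1).

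Section 2 expresses all these sets by Hermitian polynomials in $z$ and $\bar z$. Section 3 contains the main step, the reduction of such a polynomial to degree one. Sections 4 and 5 deduce the theorems, and Section 6 gives examples.

## 2. Hermitian polynomials

A *Hermitian polynomial* of order $q$ and degree $d$ is a function

$$P(z)=\sum_{j,k=0}^d \bar z^{\,j}z^kP_{jk},\qquad P_{jk}=P_{kj}^*\in\mathbb C^{q\times q}.$$

Coefficients are allowed to vanish. We call $P$ *proper* if its leading coefficient $P_{dd}=\lim_{z\to\infty}|z|^{-2d}P(z)$ is positive definite, and we put

$$\mathcal K(P):=\{z\in\mathbb C:\ \lambda_{\min}(P(z))\le0\}.$$

A Hermitian polynomial of degree one can be written as

$$L(z)=|z|^2G-\bar zB-zB^*+C. \tag{2.1}$$

For $\delta>0$, we associate with it the Hermitian form

$$\Theta_\delta[L](x,y):=y^*Gy-y^*Bx-x^*B^*y+x^*Cx+\delta^2x^*Gx,$$

which depends linearly on $L$.

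**LEMMA 2.1 (Linear problems)** Every set $\Lambda_\delta(A,T)$ equals $\mathcal K(L)$ for an $L$ of the form (2.1) with $G=I_N$. Conversely, let $L$ be proper, of degree one and order $N$. If $\Theta_\delta[L]$ is positive semidefinite, as it is for all large $\delta$, then $\mathcal K(L)=\Lambda_\delta(A,T)$ for some $A\in\mathbb C^{2N\times2N}$ and $T=[I_N\ \ 0]^{\rm T}$.

*Proof.* For the first assertion, take $L(z)=T^*(zI-A)^*(zI-A)T-\delta^2I$.

For the converse, a constant congruence allows us to assume $G=I$. Then

$$\Theta_\delta[L](x,y)=\|y-Bx\|_2^2+x^*(C-B^*B+\delta^2I)x.$$

This form is positive semidefinite exactly when $C-B^*B+\delta^2I=D^*D$ for some $D\in\mathbb C^{N\times N}$. In that case

$$A:=\begin{bmatrix}B&0\\D&0\end{bmatrix}\quad\text{satisfies}\quad T^*(zI-A)^*(zI-A)T=L(z)+\delta^2I.\qquad\square$$

For a matrix polynomial, the sum in (1.2) equals $\omega(|z|)$, where $\omega(r):=\sum_j r^j/w_j$. Write

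$$\omega(r)^2=e(r^2)+r\,o(r^2). \tag{2.2}$$

The polynomials $e$ and $o$ have non-negative coefficients and degrees at most $m$ and $m-1$, respectively. Set $\kappa:=1$ if all indices $j$ with $w_j<\infty$ have the same parity, that is, if $o=0$. Otherwise set $\kappa:=2$.

**LEMMA 2.2 (Nonlinear problems)** For every proper problem, $\Lambda_\epsilon(F_S)=\mathcal K(P)$ for a proper Hermitian polynomial $P$. If $F$ is a matrix polynomial, $P$ can be taken of order $\kappa p$ and degree $m$.

*Proof.* Let $F$ be a matrix polynomial, and put $\Delta(z):=F_S(z)^*F_S(z)-\epsilon^2e(|z|^2)I$. Take $P=\Delta$ if $\kappa=1$, and otherwise

$$P(z):=\begin{bmatrix}\Delta(z)&\epsilon^2z\,o(|z|^2)I\\ \epsilon^2\bar z\,o(|z|^2)I&\Delta(z)\end{bmatrix}. \tag{2.3}$$

In both cases $P$ has degree $m$, and

$$\lambda_{\min}(P(z))=\sigma_{\min}(F_S(z))^2-\epsilon^2\omega(|z|)^2.$$

Dividing by $|z|^{2m}$ and using (1.3) shows that $P$ is proper.

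For general $f_j$, we use Kronecker sums as Nie *et al.* (2008) do for sums of distances. If the set is empty, take $P=1+|z|^2$. Otherwise choose $z_0\in\Lambda_\epsilon(F_S)$, and put

$$h_j(z):=\frac{f_j(z)(\bar z-\bar z_0)^d}{w_j},\qquad \Sigma:=\sum_{j=0}^m I_{2^j}\otimes\begin{bmatrix}0&h_j\\ \bar h_j&0\end{bmatrix}\otimes I_{2^{m-j}}.$$

The eigenvalues of $\Sigma$ are the numbers $\sum_j\pm|h_j|$. Hence

$$P:=|z-z_0|^{2d}F_S^*F_S\otimes I-\epsilon^2I\otimes\Sigma^2$$

has degree $2d$ and smallest eigenvalue

$$|z-z_0|^{2d}\Big[\sigma_{\min}(F_S(z))^2-\epsilon^2\Big(\sum_j|f_j(z)|/w_j\Big)^2\Big].$$

It is proper by (1.3), and $\mathcal K(P)=\Lambda_\epsilon(F_S)\cup\{z_0\}=\Lambda_\epsilon(F_S)$. □

## 3. Reduction to degree one

### 3.1 *A bordered matrix*

For $k\ge0$, let $V_k(z):=[I_q\ \ zI_q\ \cdots\ z^kI_q]^{\rm T}$. For $k\ge1$, define the $kq\times(k+1)q$ matrices

$$E_1:=[I_{kq}\ \ 0],\qquad E_0:=[0\ \ I_{kq}],\qquad E(z):=zE_1-E_0.$$

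The kernel of $E(z)$ is the column space of $V_k(z)$. The next lemma is the standard null-space reduction of a saddle-point matrix.

**LEMMA 3.1** Fix $z\in\mathbb C$ and a Hermitian matrix $H$ of order $(k+1)q$. Put $\Pi:=V_k(z)^*HV_k(z)$ and

$$M:=\begin{bmatrix}H&E(z)^*\\E(z)&0\end{bmatrix}. \tag{3.1}$$

Then $M$ is congruent to $\Pi\oplus I_{kq}\oplus(-I_{kq})$, and $\det M=(-1)^{kq}\det\Pi$. If $\Pi$ is invertible, the upper left block of $M^{-1}$ is $V_k(z)\Pi^{-1}V_k(z)^*$.

*Proof.* The matrix $U:=[V_k\ \ E_0^*]$ is unit lower triangular. We have $EU=[0\ \ \hat E]$, where $\hat E$ is lower triangular with diagonal entries $-1$. Congruence with $U\oplus\hat E^{-*}$ turns $M$ into

$$\begin{bmatrix}\Pi&*&0\\ *&*&I\\0&I&0\end{bmatrix}.$$

The identity blocks eliminate the starred blocks by a congruence of determinant one. This proves the first two assertions.

If $Hx+E^*y=b$ and $Ex=0$, then $x=V_ka$ with $\Pi a=V_k^*b$. This proves the last assertion. □

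Now let $P$ have degree $d\ge2$, and write $j':=\min(j,d-1)$. Form $H(z)$, with blocks numbered $0,\dots,d-1$, by adding $\bar z^{\,j-j'}z^{k-k'}P_{jk}$ to block $(j',k')$ for all $0\le j,k\le d$. Then $H$ is a Hermitian polynomial of degree one and order $dq$, and

$$P(z)=V_{d-1}(z)^*H(z)V_{d-1}(z). \tag{3.2}$$

The corresponding matrix (3.1) has degree one, but it has $(d-1)q$ unwanted negative eigenvalues. If its zero block were negative definite, a Schur complement would remove them. Simply replacing that block by $-tI$ changes the determinant, and in general the set. We therefore move the other blocks at the same time.

### 3.2 *An inertia-preserving flow*

Put $r:=(d-1)q$. Let $\mathcal M$ be the real vector space of all functions

$$M(z)=\begin{bmatrix}H(z)&K(z)^*\\K(z)&Q\end{bmatrix},\qquad K(z)=zK_1-K_0, \tag{3.3}$$

where $H$ is any Hermitian polynomial of degree one and order $dq$, $K_0,K_1\in\mathbb C^{r\times dq}$, and $Q$ is a constant Hermitian matrix.

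Fix $\zeta\in\mathbb C$. With $u:=z-\zeta$, any Hermitian polynomial of degree one has an expansion

$$M(z)=M(\zeta)+uM_1+\bar uM_1^*+|u|^2M_2.$$

Let $J:=[0\ \ I_r]^{\rm T}$. Such a polynomial of order $dq+r$ belongs to $\mathcal M$ exactly when

$$M_1J=M_2J=0. \tag{3.4}$$

When $M(\zeta)$ is invertible, put $R:=M(\zeta)^{-1}$ and $[X,Z]_R:=XRZ-ZRX$, and define

$$\mathcal X_\zeta(M)(z):=2[M_1^*,M_1]_R+u\,[M_2,M_1]_R+\bar u\,([M_2,M_1]_R)^*. \tag{3.5}$$

**LEMMA 3.2** Let $M\in\mathcal M$, with $M(\zeta)$ invertible.

**(i)** We have $\mathcal X_\zeta(M)\in\mathcal M$. Its lower right block is $-2K_1R_{11}K_1^*$, where $R_{11}$ is the upper left block of $R$.

**(ii)** For $z\ne\zeta$, the matrix $Y:=R\,(M_1/\bar u-M_1^*/u)$ satisfies

$$\mathcal X_\zeta(M)(z)=M(z)Y+Y^*M(z),\qquad \operatorname{tr}(Y+Y^*)=0.$$

*Proof.* **(i)** The function (3.5) is Hermitian and has no term in $|u|^2$. Its coefficient of $u$ is $M_2RM_1-M_1RM_2$, which annihilates $J$ by (3.4). So it belongs to $\mathcal M$. Since $M_1J=0$ and $J^*M_1=[K_1\ \ 0]$, its lower right block is

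$$2J^*(M_1^*RM_1-M_1RM_1^*)J=-2K_1R_{11}K_1^*.$$

**(ii)** The matrix $W:=M_1/\bar u-M_1^*/u$ is skew-Hermitian, so $Y^*=-WR$. Thus $\operatorname{tr}(Y+Y^*)=0$ and $M(z)Y+Y^*M(z)=[M(z),W]_R$. The three parts of the expansion of $M(z)$ contribute

$$\begin{aligned}
[M(\zeta),W]_R&=0,\\
[uM_1+\bar uM_1^*,W]_R&=2[M_1^*,M_1]_R,\\
[\,|u|^2M_2,W]_R&=u[M_2,M_1]_R-\bar u[M_2,M_1^*]_R.
\end{aligned}$$

Since $([M_2,M_1]_R)^*=-[M_2,M_1^*]_R$, their sum is (3.5). □

**THEOREM 3.3 (Reduction to degree one)** Let $P$ be a proper Hermitian polynomial of order $q$ and degree $d\ge1$. There is a proper Hermitian polynomial $L$ of order $dq$ and degree one such that

$$L(z)\ \text{ is congruent to }\ P(z)\oplus I_{(d-1)q}\quad\text{for every }z\in\mathbb C,$$

and $\det L=c\det P$ for a constant $c>0$. In particular, $\mathcal K(L)=\mathcal K(P)$.

*Proof.* We may assume $d\ge2$. Since $P$ is proper, there are distinct points $\zeta_1,\dots,\zeta_{d-1}$ at which it is positive definite. Let $M^0\in\mathcal M$ be (3.1), with $k=d-1$ and $H=H(z)$ from (3.2). By Lemma 3.1, every $M^0(\zeta_i)$ is invertible. Consider the differential equation

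$$\frac{\rm d}{{\rm d}t}M^t=\sum_{i=1}^{d-1}\mathcal X_{\zeta_i}(M^t). \tag{3.6}$$

Its right-hand side is a smooth vector field on the open subset of $\mathcal M$ where all $M(\zeta_i)$ are invertible. It therefore has a solution in that subset for small $t\ge0$, starting from $M^0$. Denote the blocks of the solution by $H^t,K^t,Q^t$.

*The inertia and the determinant are constant.* Fix $z\notin\{\zeta_1,\dots,\zeta_{d-1}\}$. By Lemma 3.2(ii),

$$\frac{\rm d}{{\rm d}t}M^t(z)=M^t(z)Y(t)+Y(t)^*M^t(z),$$

where $Y$ is continuous and $\operatorname{Re}\operatorname{tr}Y=0$. Let $Z$ solve $\dot Z=ZY$ with $Z(0)=I$. By uniqueness for linear differential equations, $M^t(z)=Z(t)^*M^0(z)Z(t)$. Liouville's formula gives $|\det Z(t)|=1$. Hence $M^t(z)$ and $M^0(z)$ have the same inertia and determinant.

At $z=\zeta_i$, the determinants agree by continuity in $z$. The inertias agree because $M^t(\zeta_i)$ stays invertible.

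*The zero block becomes negative definite.* We have $Q^0=0$ and $E_1V_{d-1}=V_{d-2}$. Lemmas 3.1 and 3.2(i) give

$$\frac{{\rm d}Q^t}{{\rm d}t}\Big|_{t=0}=-2\sum_{i=1}^{d-1}V_{d-2}(\zeta_i)\,P(\zeta_i)^{-1}\,V_{d-2}(\zeta_i)^*. \tag{3.7}$$

This is negative definite, because every $P(\zeta_i)$ is positive definite and the block Vandermonde matrix $[V_{d-2}(\zeta_1)\ \cdots\ V_{d-2}(\zeta_{d-1})]$ is invertible. Thus $Q^t$ is negative definite for all small $t>0$.

*The Schur complement has the required properties.* For such $t$, put

$$L^t(z):=H^t(z)-K^t(z)^*(Q^t)^{-1}K^t(z). \tag{3.8}$$

This is a Hermitian polynomial of degree one and order $dq$. The matrix $M^t(z)$ is congruent both to $L^t(z)\oplus(-I_r)$ and to $P(z)\oplus I_r\oplus(-I_r)$. By Sylvester's law of inertia, $L^t(z)$ is congruent to $P(z)\oplus I_r$. Comparing determinants gives $\det L^t=c\det P$ with $c=1/\det(-Q^t)$.

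Finally, let $G$ be the leading coefficient of $L^t$. Since $L^t(z)$ is positive definite for large $|z|$, $G$ is positive semidefinite. Comparing the coefficients of $|z|^{2dq}$ gives $\det G=c\det P_{dd}>0$. Hence $L^t$ is proper. □

For $q=1$, the theorem represents every real-valued polynomial of degree $d$ with leading term $|z|^{2d}$ as

$$\det(|z|^2I_d-\bar zB-zB^*+C),$$

where the matrix has at most one non-positive eigenvalue at each $z$.

### 3.3 *Two variants*

Theorem 3.3 and Lemma 2.1 realize $\mathcal K(P)$ at all sufficiently large levels. Some restriction on the level is needed: the unit disc, for instance, is a set $\Lambda_\delta(A,T)$ with $N=1$ only if $\delta\ge1$. One additional block removes the restriction.

**PROPOSITION 3.4 (Prescribed level)** Let $P$ be proper, of order $q$ and degree $d\ge1$. For every $\delta>0$ there are $A$ and $T$ with $N=(d+1)q$ and $\Lambda_\delta(A,T)=\mathcal K(P)$.

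*Proof.* For $\rho>0$, the polynomial $\tilde P:=(|z|^2+\rho)P$ is proper of degree $d+1$, and $\mathcal K(\tilde P)=\mathcal K(P)$. Choose $\rho$ so large that

$$\begin{bmatrix}\tilde P_{dd}&\tilde P_{d,d+1}\\ \tilde P_{d+1,d}&\tilde P_{d+1,d+1}\end{bmatrix}=\begin{bmatrix}P_{d-1,d-1}+\rho P_{dd}&P_{d-1,d}\\P_{d,d-1}&P_{dd}\end{bmatrix} \tag{3.9}$$

is positive definite. Construct $L^t$ from $\tilde P$ as in (3.8). By Lemma 2.1, it suffices to show that $\Theta_\delta[L^t]$ is positive definite for small $t>0$.

By (3.7), $\Xi_t:=(-Q^t/t)^{-1/2}$ tends to a positive definite matrix as $t\to0^+$. Moreover,

$$t\,\Theta_\delta[L^t](x,y)=t\,\Theta_\delta[H^t](x,y)+\|\Xi_t(K_1^ty-K_0^tx)\|_2^2+\delta^2\|\Xi_tK_1^tx\|_2^2.$$

Suppose this is non-positive at unit vectors $(x_t,y_t)$ along a sequence $t\to0^+$. Then $\Theta_\delta[H^t](x_t,y_t)\le0$, and the two squared norms are $O(t)$. A limit point $(x,y)$ is thus a unit vector with

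$$\Theta_\delta[H^0](x,y)\le0,\qquad E_1y=E_0x,\qquad E_1x=0.$$

The two equations give $x=(0,\dots,0,a)$ and $y=(0,\dots,0,a,b)$ with $a,b\in\mathbb C^q$, not both zero. By the construction of $H^0$, the value $\Theta_\delta[H^0](x,y)$ equals the form (3.9) at $(a,b)$ plus $\delta^2a^*P_{dd}a$. This is positive, a contradiction. □

If one point of $\mathcal K(P)$ is known, the differential equation can be avoided at the price of a larger order.

**PROPOSITION 3.5 (Closed form)** Let $P$ be proper, of order $q$ and degree $d\ge1$, and let $z_0\in\mathcal K(P)$. Write

$$|u|^{2d}P(z_0+1/u)=V_d(u)^*HV_d(u)$$

with a constant Hermitian matrix $H$. Scale $P$ by a positive number so that $\|H\|_2<s:=\frac12\sin\frac{\pi}{d+1}$, and let $M(u)$ be (3.1) with $k=d$. Then

$$L(z):=|z-z_0|^2\,\big(M(u)^2+sM(u)\big),\qquad u=1/(z-z_0),$$

extends to a proper Hermitian polynomial of degree one and order $(2d+1)q$, with $\mathcal K(L)=\mathcal K(P)$.

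*Proof.* The blocks of $M^2$ are $H^2+E^*E$, $HE^*$, $EH$ and $EE^*$. Hence $M^2+sM$ has degree one, and so does $L$.

The block tridiagonal Toeplitz matrix $E(u)E(u)^*$ has smallest eigenvalue

$$1+|u|^2-2|u|\cos\frac{\pi}{d+1}\ \ge\ 4s^2.$$

If $H$ were zero, $M(u)$ would therefore have $dq$ eigenvalues at most $-2s$, and the others would be non-negative. By Weyl's inequality, $M(u)$ has $dq$ eigenvalues below $-s$ and all others above $-s$. Consequently, $M^2+sM$ is positive definite exactly when $M$ has no further non-positive eigenvalue. By Lemma 3.1, this means that $V_d(u)^*HV_d(u)$ is positive definite.

It follows that $\mathcal K(L)$ and $\mathcal K(P)$ agree away from $z_0$. At $u=0$ we have $V_d^*HV_d=P_{dd}$, so $L$ is proper. Finally, $L(z_0)=E_1^*E_1\oplus I$ is singular, so $z_0\in\mathcal K(L)$. □

## 4. Linearization of pseudospectra

### 4.1 *Overall construction*

Recall that $\kappa=1$ if the indices of the perturbed coefficients all have the same parity, and $\kappa=2$ otherwise.

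**THEOREM 4.1 (Linearization)** Let $F$ be a matrix polynomial of degree $m\ge1$, and let $S\in\mathbb C^{n\times p}$ be an isometry with $\sigma_{\min}(A_mS)>\epsilon/w_m$. There are $A\in\mathbb C^{2N\times2N}$ and an isometry $T\in\mathbb C^{2N\times N}$ such that

$$\Lambda_\epsilon(F_S)=\Lambda_\delta(A,T)$$

in each of the following cases:

**(i)** $N=\kappa mp$, and $\delta$ is any sufficiently large number;

**(ii)** $N=\kappa(m+1)p$, and $\delta>0$ is arbitrary.

*Proof.* Lemma 2.2 provides $P$ with $q=\kappa p$ and $d=m$. For (i), apply Theorem 3.3 and Lemma 2.1. For (ii), apply Proposition 3.4. □

The size of $A$ does not depend on $n$. Thus, for a proper matrix polynomial, every reduced problem in Framework 1 of Meerbergen *et al.* (2017) is a small reduced problem of the kind treated by Kressner & Vandereycken (2014). Algorithm 1 summarizes the construction for (i) in exact arithmetic.

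**Algorithm 1** Linearization of a restricted pseudospectrum

*Require:* $F$, $S$, weights and $\epsilon$ as in Theorem 4.1, with $m\ge2$.

1. Form $P$ as in Lemma 2.2, and $M^0$ from (3.1) and (3.2).
2. Choose $m-1$ distinct points $\zeta_i$ outside $\Lambda_\epsilon(F_S)$.
3. Follow (3.6) to a time $t>0$ at which $Q^t$ is negative definite.
4. Form (3.8), and bring it by a constant congruence to the form (2.1) with $G=I$.
5. Choose $\delta>0$ and factorize $C-B^*B+\delta^2I=D^*D$.
6. **Output:** $\delta$, $A=\begin{bmatrix}B&0\\D&0\end{bmatrix}$ and $T=\begin{bmatrix}I\\0\end{bmatrix}$.

### 4.2 *Lower bound on the dimension*

To a pair $A,T$ and a level $\delta$ we attach the polynomial

$$\chi(z,w):=\det\big(T^*(wI-A^*)(zI-A)T-\delta^2I\big). \tag{4.1}$$

It has degree $N$ in each variable, and its coefficient of $z^Nw^N$ is one. The value $\chi(z,\bar z)$ is positive outside $\Lambda_\delta(A,T)$ and zero on its boundary.

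**THEOREM 4.2 (Optimality)** Fix $m,p\ge1$ and the weights. Let $F=\operatorname{diag}(\phi_1,\dots,\phi_p)$, where the $\phi_i$ are monic of degree $m$ and their $mp$ roots are positive and distinct. For all sufficiently small $\epsilon$, the problem is proper, and every representation $\Lambda_\epsilon(F)=\Lambda_\delta(A,T)$ has $N\ge\kappa mp$.

*Proof.* The problem is proper for $\epsilon<w_m$. Choose disjoint closed discs $U_\lambda$ in the open right half-plane, centred at the roots $\lambda$. Choose $b>0$ with $|z|<b^2$ on all of them. For small $\epsilon$, the set

$$\mathcal W:=\{s\in\mathbb C:\ |s|<b,\ \ |\phi_i(s^2)|>\epsilon^{3/2}\ \text{ for all }i\}$$

is a disc with $2mp$ small disjoint holes around the points $\pm\sqrt\lambda$. It is open, connected and invariant under $s\mapsto-s$, and it contains $0$.

Let $\lambda$ be a root of $\phi=\phi_i$. For $s\in\mathcal W$, consider the equation

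$$\phi(z)\phi(s^2)=\epsilon^2\omega(s\sqrt z)^2,\qquad z\in U_\lambda, \tag{4.2}$$

with the principal square root. On $\partial U_\lambda$, the modulus of the left side is at least a constant times $\epsilon^{3/2}$, whereas the right side is $O(\epsilon^2)$. By Rouché's theorem, (4.2) has exactly one solution $z_\lambda(s)$. This solution is simple, and hence analytic in $s$.

For small $\epsilon$, the set $\Lambda_\epsilon(F)\cap U_\lambda$ is given by $|\phi(z)|\le\epsilon\omega(|z|)$. It contains a neighbourhood of $\lambda$ and misses $\partial U_\lambda$. Its boundary is thus an infinite compact set on which $|\phi(z)|=\epsilon\omega(|z|)>\epsilon^{3/2}$. For each $z$ on this boundary, $s=\overline{\sqrt z}$ lies in $\mathcal W$ and satisfies (4.2). Hence $\chi(z_\lambda(s),s^2)=\chi(z,\bar z)=0$. The identity theorem gives

$$\chi(z_\lambda(s),s^2)=0\qquad\text{for all }s\in\mathcal W.$$

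Now choose a real $s>0$ in $\mathcal W$ for which $\chi(\cdot,s^2)$ is not identically zero. All the numbers $z_\lambda(s)$ and $z_\lambda(-s)$ are roots of this polynomial, so $N\ge mp$. They are real by uniqueness in (4.2).

If $\kappa=2$, then $\omega(\rho)^2\ne\omega(-\rho)^2$ for every $\rho>0$, by (2.2). Equation (4.2) then forces $z_\lambda(s)\neq z_\lambda(-s)$, and so $N\ge2mp$. □

## 5. The possible shapes

We identify $\mathbb C\cup\{\infty\}$ with the unit sphere in $\mathbb R^3$ by stereographic projection. The four functions $\bar z^jz^k/(1+|z|^2)$ with $j,k\in\{0,1\}$ span the affine functions on the sphere. Hence the real polynomials of degree at most $d$ on the sphere are exactly the functions

$$\hat g(z):=g(z)/(1+|z|^2)^d,$$

where $g$ is a scalar Hermitian polynomial of degree $d$. Since $\hat g(\infty)=g_{dd}$, the polynomial $g$ is proper exactly when $\hat g(\infty)>0$.

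We use the following theorem of Bröcker and Scheiderer (see Bochnak *et al.*, 1998, Section 6.5). If a subset of a real algebraic set of dimension $k\ge1$ is defined by finitely many simultaneous strict polynomial inequalities, then it can be defined by $k$ such inequalities.

**THEOREM 5.1 (Characterization)** Fix $\epsilon>0$. For a set $\mathcal K\subset\mathbb C$, the following are equivalent.

**(i)** $\mathcal K=\Lambda_\epsilon(F_S)$ for a proper problem (1.1) with polynomial $f_j$.

**(ii)** $\mathcal K=\{g_1\le0\}\cup\{g_2\le0\}$ for two proper scalar Hermitian polynomials $g_1,g_2$.

**(iii)** $\mathcal K=\Lambda_\epsilon(A,T)$ for a matrix $A$ and an isometry $T$.

**(iv)** $\mathcal K=\Lambda_\epsilon(F_S)$ for a proper problem in which $F$ is a matrix polynomial and $S$ has two columns.

*Proof.* Assertions (iii) and (iv) are special cases of (i).

Assume (i), and write $\mathcal K=\mathcal K(P)$ by Lemma 2.2. The leading principal minors of $P$ are proper scalar Hermitian polynomials. By Sylvester's criterion, the complement of $\mathcal K$ in the sphere is the set where the corresponding polynomials on the sphere are all positive. Two strict inequalities $\hat g_1>0$ and $\hat g_2>0$ therefore suffice to define it. Both hold at $\infty$, which proves (ii).

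Assume (ii). After multiplication by powers of $1+|z|^2$, we may suppose that $g_1$ and $g_2$ have the same degree $m=2k\ge2$. Proposition 3.4, applied to $\operatorname{diag}(g_1,g_2)$, gives (iii).

To obtain (iv), choose the weights so that $\omega(r)=(1+r^2)^k$. Then $\omega(|z|)^2=\sum_j\binom mj|z|^{2j}$ has a positive definite coefficient matrix. For small $\eta>0$, so does $\epsilon^2\omega(|z|)^2+\eta g_i(z)$. Cholesky factorization yields polynomials $\varphi_i:\mathbb C\to\mathbb C^{m+1}$ of degree $m$ with

$$\|\varphi_i(z)\|_2^2=\epsilon^2\omega(|z|)^2+\eta g_i(z),\qquad i=1,2.$$

Let $F$ be a square matrix polynomial of degree $m$ and order $2m+2$ whose first two columns form $\varphi_1\oplus\varphi_2$, and let $S$ select these columns. The singular values of $F_S(z)$ are the numbers $\|\varphi_i(z)\|_2$, so $\Lambda_\epsilon(F_S)=\mathcal K$. The squared singular values of $A_mS$ are $\epsilon^2+\eta(g_i)_{mm}>\epsilon^2$. As $w_m=1$, the problem is proper. □

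Thus degree and dimension can be exchanged in both directions. Degree one suffices if the dimension is unrestricted, and dimension two suffices if the degree is unrestricted.

For smooth sets, condition (ii) can be read from the boundary. Let $\mathcal K$ be a nonempty compact set that is the closure of its interior, with $\partial\mathcal K$ contained in a real algebraic curve. Let $g$ be a nonzero real polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$ of least total degree that vanishes on $\partial\mathcal K$. Written in $z$ and $\bar z$, it has the same degree $d$ in both variables.

**THEOREM 5.2 (Boundary criterion)** Let $\mathcal K$, $g$ and $d$ be as above.

**(i)** If $\mathcal K=\Lambda_\delta(A,T)$, then $g_{dd}\ne0$, $g$ has no zero outside $\mathcal K$, and $N\ge d$.

**(ii)** If $g_{dd}\neq0$, $g$ has no zero outside $\mathcal K$, and $\nabla g\ne0$ on $\partial\mathcal K$, then $\mathcal K$ satisfies the conditions of Theorem 5.1.

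**(iii)** If $g_{dd}>0$ and $\mathcal K=\{g\le0\}$, then the least $N$ over all representations $\mathcal K=\Lambda_\delta(A,T)$ is $d$.

*Proof.* **(i)** The real polynomial $\chi(z,\bar z)$ from (4.1) vanishes on $\partial\mathcal K$. Its greatest common divisor with $g$ vanishes at all but finitely many of their common zeros. Since $\partial\mathcal K$ has no isolated points, this divisor vanishes on all of $\partial\mathcal K$.

By minimality of $g$, we have $\chi(z,\bar z)=g(z)h(z)$, where $h$ has degree $N-d$ in each variable. Comparing coefficients of $|z|^{2N}$ gives $g_{dd}\ne0$. Also, $g$ has no zero outside $\mathcal K$, because $\chi(z,\bar z)>0$ there.

**(ii)** Let $\Omega$ be the complement of $\mathcal K$ in the sphere, so that $\hat g\neq0$ on $\Omega$. Near a point of $\partial\mathcal K$, the zero set of $g$ is a smooth arc. Neither side of the arc meets $\partial\mathcal K$. The point lies in the closures of both $\Omega$ and the interior of $\mathcal K$, so one side belongs to each. Hence the sign of $\hat g$ on $\Omega$ extends continuously to $\overline\Omega$.

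By the Stone–Weierstrass theorem, some polynomial $\hat a$ on the sphere has this sign on $\overline\Omega$. Put $\hat g_1:=\hat a\hat g$. There is an open neighbourhood $U$ of $\overline\Omega$ with $U\cap\{\hat g_1>0\}=\Omega$. Choose a polynomial $\hat g_2$ that is positive on $\overline\Omega$ and negative outside $U$. Then $\Omega=\{\hat g_1>0,\ \hat g_2>0\}$, which is condition (ii) of Theorem 5.1.

**(iii)** Theorem 3.3 with $q=1$ and Lemma 2.1 give a representation with $N=d$. Part (i) excludes smaller $N$. □

## 6. Examples

### 6.1 *The restriction cannot be omitted*

Let $F(z)=z^2-1$ with weights $[1\ \infty\ \infty]$. Then $\Lambda_\epsilon(F)=\{|z^2-1|\le\epsilon\}$ is bounded by a Cassini curve. Take

$$A=\begin{bmatrix}0&1&0\\1&0&0\\0&\sqrt{2\epsilon}&0\end{bmatrix},\qquad T=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad\delta=\sqrt\epsilon.$$

The polynomial of Lemma 2.1 is

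$$L(z)=\begin{bmatrix}|z|^2+1-\epsilon&-z-\bar z\\-z-\bar z&|z|^2+1+\epsilon\end{bmatrix}.$$

Its last diagonal entry is positive, and $\det L=|z^2-1|^2-\epsilon^2$. Hence $\Lambda_\epsilon(F)=\Lambda_\delta(A,T)$ with $N=2=\kappa mp$.

Suppose that the same set were $\Lambda_\delta(A,I)$ for some square matrix $A$ and some $\delta>0$. The polynomial

$$(z^2-1)(w^2-1)-\epsilon^2=(z^2-1)w^2-(z^2-1+\epsilon^2)$$

is irreducible, since its two coefficients in $w$ are coprime and their quotient is not a square in $\mathbb C(z)$. It shares infinitely many zeros with $\chi$, and so divides $\chi$.

Take a boundary point $z\ne0$. Then $\chi(z,-\bar z)=0$, so some unit vector $x$ satisfies

$$(-zI-A)^*(zI-A)x=\delta^2x.$$

Both $z$ and $-z$ are boundary points, so both factors have smallest singular value $\delta$. This forces $\|(zI-A)x\|_2=\delta$, and therefore $(zI-A)^*(zI-A)x=\delta^2x$. Subtracting the two equations gives $2\bar z(zI-A)x=0$, a contradiction.

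### 6.2 *One column does not suffice in Theorem 5.1(iv)*

Let $\mathcal K$ be the union of two closed discs whose boundary circles cross and avoid the origin. It satisfies Theorem 5.1(ii). Suppose that $\mathcal K=\Lambda_\epsilon(F_v)$ for a matrix polynomial $F$ and a unit vector $v$.

The function $\psi(z):=\|F(z)v\|_2^2-\epsilon^2\omega(|z|)^2$ is real analytic for $z\ne0$ and is not identically zero. It vanishes on an arc of the first circle, and hence on the whole circle. Its order of vanishing in the normal direction is the same at all but finitely many points of this circle.

On the arc lying in $\partial\mathcal K$, this order is odd, because $\psi>0$ on one side and $\psi\le0$ on the other. On the arc inside the second disc it is even, because $\psi\le0$ on both sides. This is a contradiction.

### 6.3 *Sets that do and do not occur*

Every filled lemniscate $\{|\phi(z)|\le1\}$ of a polynomial $\phi$ of degree $d\ge1$ occurs with $N=d$, including the singular ones. Sets without interior also occur. The unit circle, for example, is $\mathcal K((|z|^2-1)^2)$.

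A filled ellipse other than a disc never occurs, since its polynomial has $d=2$ and $g_{22}=0$. Nor does the intersection of two discs with crossing boundary circles, since its polynomial vanishes on both full circles. By Theorems 5.1 and 5.2(i), neither set is a full or restricted pseudospectrum of any proper problem (1.1).

## 7. Conclusion

For proper problems with polynomial coefficient functions, every full or restricted pseudospectrum is a restricted pseudospectrum of a matrix. For a matrix polynomial of degree $m$ on a $p$-dimensional space, the dimension needed in the worst case is exactly $\kappa mp$ when the level is free. The sets that occur are those described by two proper scalar inequalities.

The construction reproduces one pseudospectrum, and hence its abscissa. The matrix depends on $\epsilon$ and need not retain the eigenvalues of $F$. We have not studied the numerical stability of the construction, and the results do not cover transcendental coefficient functions such as those of delay problems. Our subspace has half the dimension of the ambient space. We do not know whether a subspace of codimension one, in a larger space, always suffices.
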